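# Momentum Brings Back the Curse of Dimensionality: Query Lower Bounds for the Accelerated Information Gradient Flow and IA-JKO

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin dynamics simulates the Wasserstein gradient flow of the KL divergence with a number of gradient queries linear in the dimension $d$. We prove that the Accelerated Information Gradient Flow (AIGF), and the IA-JKO scheme that discretizes it, admit no comparable implementation. Fix a time horizon and a bounded $C^1$ friction, start from the standard Gaussian, and consider smooth strongly log-concave targets of condition number at most 3. In the worst case, any randomized algorithm needs $\exp(d^{1/4-o(1)})$ queries to draw a single sample within total variation distance $1/4$ of the AIGF at the terminal time. This holds even if each query returns all derivatives of the potential, and it also holds for IA-JKO with any step size at most $d^{-1/2}$. For sufficiently small inverse-polynomial step size, tolerance and accuracy, the query complexity of IA-JKO is $d^{\Theta(d)}$, the order needed to tabulate the potential on a grid. The obstruction is that momentum turns diffusion into wave propagation, and the phase of a high-dimensional wave depends on information that local queries cannot see.

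## 1 Introduction

The Wasserstein gradient flow (WGF) of the KL divergence is useful for sampling because it has two descriptions. It is the limit of the JKO scheme (Jordan et al., 1998), which supplies its optimization theory. It is also the law of a Langevin diffusion, which supplies an algorithm whose cost is polynomial in the dimension.

The AIGF adds Nesterov momentum to this flow. On $\beta$-strongly convex energies, it improves the convergence exponent from order $\beta$ to $\sqrt\beta$ (Taghvaei & Mehta, 2019; Wang & Li, 2022). Anonymous (2026) recently gave it a variational description through the Accelerated-JKO (A-JKO) and Implicitly Accelerated JKO (IA-JKO) schemes, and trained neural networks to carry out their steps.

The algorithmic description is still missing. The force in the AIGF contains the score of the current law, and implementations estimate it with kernels or networks, without a guarantee polynomial in $d$. Underdamped Langevin dynamics does not fill the gap, because its position marginals follow a different evolution. This leaves a basic question:

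> *Can the Wasserstein AIGF, or the IA-JKO scheme, be simulated with polynomially many evaluations of the potential, at least for well-conditioned log-concave targets?*

The answer is no. Our results hold for a fixed horizon, a $C^1$ friction on the closed time interval and a Gaussian prior, in the worst case over targets of condition number at most 3.

**Contributions.**

- We prove that one sample from the AIGF costs $\exp(d^{1/4-o(1)})$ queries at constant total variation accuracy and $\exp(d^{1/6-o(1)})$ queries at constant $W_2$ accuracy. The same bounds hold for IA-JKO with step size at most $d^{-1/2}$. No regularity of the flow or of the IA-JKO iterates is assumed.
- We show that momentum is the cause. With the same number $K\ge2T\sqrt d$ of steps over the horizon $T$, plain JKO can be simulated to constant $W_2$ accuracy with $O(d)$ queries.
- We determine the complexity of inexact IA-JKO when the step size, tolerance and accuracy are all of order $d^{-p}$, for fixed $p\ge6$. It is $d^{\Theta(d)}$.

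The bounds count queries made during training and during inference. They therefore apply to every neural or interacting-particle implementation that accesses the target through local evaluations of its potential.

## 2 Related Work

**Accelerated Wasserstein Flows.** Continuous-time rates were established by Taghvaei & Mehta (2019), Wang & Li (2022) and Chen et al. (2023). Ushiyama et al. (2026) and Nylöf et al. (2026) prove accelerated rates for different schemes, built on transport maps from a fixed reference measure, assuming access to a proximal map. These results count time or outer iterations, whereas we count evaluations of the potential. Underdamped Langevin dynamics achieves square-root acceleration on log-concave targets by another mechanism (Cao et al., 2023; Lu, 2026), and our bounds do not apply to it.

**Query Lower Bounds.** Lower bounds for sampling a well-conditioned log-concave *target* (Chewi et al., 2024; Zhou & Suzuki, 2026) are necessarily at most polynomial. Park et al. (2026) show that Gaussian variational inference with pointwise derivatives can need nearly linearly many queries in the condition number.

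The closest superpolynomial bounds that we know come from quantum query complexity. They concern Forrelation (Aaronson & Ambainis, 2018), networks of coupled oscillators (Babbush et al., 2023) and functions of sparse matrices (Montanaro & Shao, 2023). From this literature we take the ideas of using Gaussian ensembles with nearly equal covariances and of testing an oscillating multiplier against alternating weights. Those problems are linear and discrete, and the last two encode the instance in a graph. Here the geometry is Euclidean, the input is a smooth convex function given with exact derivatives, and the dynamics is nonlinear.

**Variational Schemes for Gas Dynamics.** The AIGF of the KL divergence is the damped isothermal Euler system, and IA-JKO is related to the scheme of Gangbo & Westdickenberg (2009). We use the relative energy method of Dafermos (1979), which Miroshnikov & Tzavaras (2012) applied to variational time steps. Our one-step inequality is in the spirit of the energy-variational formulation of Eiter & Lasarzik (2024). Our approximate solution is a geometric optics ansatz (Lax, 1957).

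## 3 Preliminaries

Fix $T>0$ and a friction $\alpha\in C^1([0,T];[0,\infty))$. Constants $c,C>0$ depend only on $T$ and $\alpha$. We write $\iota$ for the identity map and $\gamma$ for the standard Gaussian measure. Matrices and tensors carry the operator norm.

**Targets.** Let $\mathcal V_d$ be the class of smooth potentials on $\mathbb R^d$ of the form
$$V(x)=\tfrac12|x|^2+U(x),\qquad \|\nabla^2U\|\le\tfrac12,\qquad |\nabla U|\le\sqrt d .$$
The energy is $E(\rho)=\int V\,d\rho+\int\rho\log\rho$. All dynamics start from $\rho_0=\gamma$ with zero velocity.

**Accelerated Information Gradient Flow.** In conservation form, the AIGF is
$$\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad \partial_t(\rho v)+\nabla\cdot(\rho v\otimes v)+\nabla\rho=-\rho\nabla V-\alpha\rho v. \tag{1}$$
An *admissible solution* satisfies (1) weakly on every interval $[0,t]$, with the boundary terms at $0$ and $t$, against compactly supported $C^1$ test functions. It must also satisfy, for all $t\le T$,
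$$E(\rho_t)+\tfrac12\|v_t\|_{\rho_t}^2+\int_0^t\alpha(t')\|v_{t'}\|^2_{\rho_{t'}}\,dt'\le E(\gamma).$$
Shocks are allowed, and uniqueness is not assumed.

**Accelerated JKO Schemes.** Put $\tau=T/K$, $t_k=k\tau$, $\alpha_k=\alpha(t_k)$, $\beta_k=(1+\alpha_k\tau)^{-1}$ and $s_k=\beta_k\tau^2$. The IA-JKO objective of Anonymous (2026) is
$$J_k(\rho)=E(\rho)+\frac1{2s_k}\big\|T_{\rho_k\to\rho}-\iota-\beta_k\tau v_k\big\|^2_{\rho_k},$$
where $T_{\rho_k\to\rho}$ is the Brenier map. An *IA-JKO chain with tolerance $\delta\ge0$* satisfies
$$J_k(\rho_{k+1})\le\inf J_k+\delta\tau^2,\qquad M_k=T_{\rho_k\to\rho_{k+1}},\qquad v_{k+1}=(\iota-M_k^{-1})/\tau .$$
The exact chain ($\delta=0$) exists and is unique. Indeed, $J_k$ is strongly convex and lower semicontinuous on the closed convex cone of Brenier maps in $L^2(\rho_k)$.

A-JKO instead applies a JKO step of size $s_k$ to $(\iota+\beta_k\tau v_k)_\sharp\rho_k$. Its map $M_k$ is the composition of the extrapolation with the optimal map of that step, and $v_{k+1}$ is given by the same formula.

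An *AIGF marginal* is either the time-$T$ law of an admissible solution or a narrow limit point, as $K\to\infty$, of the terminal laws $\rho_K$ of exact IA-JKO. Such limit points always exist, by the energy inequality (12) below.

**Query Model.** A query at $x$ returns the germ of $V$ at $x$, and hence its value and all its derivatives. Algorithms may be adaptive and randomized, and computation is free. An algorithm outputs one point of $\mathbb R^d$, whose law we denote by $\nu_V$. It *simulates* a dynamics within $\varepsilon$ if, for every $V\in\mathcal V_d$, $\nu_V$ is within $\varepsilon$ of at least one terminal law of that dynamics.

## 4 Query Complexity of the Wasserstein-AIGF

### 4.1 Without Momentum

The following baseline is standard; see Dalalyan (2017) for the total variation argument.

**Proposition 1** (WGF and JKO are easy)**.** *For $\varepsilon\in(0,1]$, the unadjusted Langevin algorithm with $Cd/\varepsilon^2$ gradient queries simulates the WGF at time $T$ within $\varepsilon$, in both total variation and $W_2$. It simulates $K$ JKO steps of size $T/K$ within $\varepsilon+T\sqrt d/K$ in $W_2$.*

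### 4.2 With Momentum

We treat the flow and its discretizations together. A parameter $\omega$ records the frequency that a discretization must resolve.

**Definition 1** (Terminal laws)**.** *Let $\mathcal S_V(\omega)$ be the narrow closure of the set consisting of:*

1. *the time-$T$ laws of admissible solutions of (1);*
2. *the laws $\rho_K$ of IA-JKO chains with $\tau\le(\omega^2\log\omega)^{-1}$ and tolerance $\delta\le d\,(\omega^4\log^3\omega)^{-1}$;*
3. *the laws $\rho_K$ of exact A-JKO chains whose velocity fields are all $L$-Lipschitz, where $\tau(L+2)^2\le(\omega^4\log^3\omega)^{-1}$.*

This set contains every AIGF marginal.

**Theorem 1** (Lower bound)**.** *There are $n_0$ and $c>0$, depending only on $T$ and $\alpha$, with the following property. Let*
$$n\ge n_0,\qquad d\ge2n+3,\qquad \omega\in\tfrac{2\pi}T\mathbb N,\qquad \frac{64n}T\le\omega\le n^2 .$$
*Consider any algorithm that makes at most $q$ queries, where*
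$$1\le q\le\frac1d\Big(\frac{T\omega}{16n}\Big)^{n/3}.$$

1. *There is $V\in\mathcal V_d$ such that every $\rho\in\mathcal S_V(\omega)$ satisfies*
$$W_2(\nu_V,\rho)\ge\frac{c\sqrt d}{\omega^3\log^{3/2}\omega}.$$
2. *If $d\ge\omega^4\log^3\omega$, there is $V\in\mathcal V_d$ such that every $\rho\in\mathcal S_V(\omega)$ satisfies $\mathrm{TV}(\nu_V,\rho)\ge1/3$.*

**Corollary 1** (Constant accuracy)**.** *For large $d$, simulating the AIGF, or exact IA-JKO with $K\ge T\sqrt d$ steps, requires at least*

- *$\exp(c\,d^{1/4}/\log^{3/4}d)$ queries at total variation accuracy $1/4$;*
- *$\exp(c\,d^{1/6}/\log^{1/2}d)$ queries at $W_2$ accuracy $1$.*

*For large $K$ and $d=K^3$, simulating $K$ exact IA-JKO steps within $1/4$ in total variation requires $\exp(c\sqrt{K/\log K})$ queries.*

At higher accuracy, the lower bound has a matching upper bound.

**Theorem 2** (Curse of dimensionality)**.** *Fix $p\ge6$. For large $d$, simulating IA-JKO with $K=\lceil d^p\rceil$ steps and tolerance $d^{-p}$ within $d^{-p}$ in $W_2$ requires at least $d^{d/13}$ queries. It can be done with $d^{C_pd}$ queries, where $C_p$ depends only on $p$, $T$ and $\alpha$. The lower bound also holds for the AIGF.*

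**Remark 1** (The targets are easy)**.** The hard potentials satisfy $\|\nabla^2V-I\|\le C/\sqrt{\log\omega}$. Both the prior and the target can be sampled in polynomial time. What is hard is the path that momentum takes between them.

**Remark 2** (Scope)**.** The theorems cover constant friction and $\alpha(t)=3/(t+t_0)$ with $t_0>0$, but not the singular schedule $3/t$. A-JKO is covered only under the Lipschitz condition in Definition 1, which is of the type assumed by Anonymous (2026). We do not assert that (1) has an admissible solution for every $V$. The bounds apply to all solutions that exist, and to the limit points of IA-JKO in any case.

## 5 Hard Targets

**Waves and Phases.** Write $\rho\propto e^{w-V}$ and $\mathcal L=\Delta-x\cdot\nabla$. For small $U$, the WGF linearizes to $\partial_tw=\mathcal Lw$ and the AIGF to
$$\partial_t^2w+\alpha\,\partial_tw=\mathcal Lw,\qquad w_0=U.$$
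The first equation erases a component of high frequency $\kappa$. The second transports it, and its correlation with the initial datum is roughly proportional to $\cos(\kappa T)$. Frequencies that differ by $\pi/T$ thus have opposite effects. In high dimension, suitable mixtures of such frequencies are almost indistinguishable by local queries. We make the amplitude small enough to control the nonlinear terms, and repeat the construction in many blocks of coordinates to make the effect macroscopic.

**Construction.** With $n,d,\omega$ as in Theorem 1, set
$$D=2n+3,\quad m=\lfloor d/D\rfloor,\quad \ell=\sqrt{\log\omega},\quad a=\frac{\sqrt n}{\omega^2\ell^2},\quad N=ma^2,\quad \Lambda=\frac{T\omega}{16n}\ge4 .$$
Then $N\asymp d/(\omega^4\ell^4)$. From now on $n$ is large, and $o(1)$ refers to $n\to\infty$, uniformly in $d$ and $\omega$. We often use $cn\le\omega\le n^2$ and $\ell^2\le\sqrt n$.

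Fix a sign $\varsigma\in\{+1,-1\}$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^D$. Independently, let $\kappa=\omega+j\pi/T$, where $j$ is $\mathrm{Binomial}(n,\frac12)$ conditioned on $(-1)^j=\varsigma$. Then
$$\omega\le\kappa\le2\omega,\qquad \cos(\kappa T)=\varsigma,\qquad \sin(\kappa T)=0 .$$
Let $\mathbb W$ be the real centred Gaussian process, indexed by square-integrable complex functions of $(\kappa,\theta)$, with covariance $\mathbb E\,\mathbb W(f)\mathbb W(g)=\operatorname{Re}\mathbb E_{\kappa,\theta}[f\bar g]$. Define
$$F(x)=\mathbb W(e^{i\kappa\theta\cdot x}),\qquad x\in\mathbb R^D .$$

Let $\chi(x)=\chi_0(|x|^2/D)$, where $\chi_0$ is a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,4]$ and to $0$ on $[9,\infty)$. Appendix A.2 constructs a slightly noisy version $\tilde F$ of $F$ whose germs carry little information. Splitting the first $mD$ coordinates of $x\in\mathbb R^d$ into blocks $x_1,\dots,x_m$, we put
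$$u=a\chi\tilde F,\qquad U(x)=\sum_{i=1}^mu(x_i),\qquad V=\tfrac12|x|^2+U .$$
We write $\mathbb P_\varsigma$ for the law of this construction, and set
$$B(t)=\exp\Big(-\frac{t^2}4-\frac12\int_0^t\alpha\Big).$$

**Proposition 2** (Indistinguishability)**.** *If an algorithm makes at most $d^{-1}\Lambda^{2n/5}$ queries, the laws of its output under $\mathbb P_{+1}$ and $\mathbb P_{-1}$ are at total variation distance $o(1)$.*

**Proposition 3** (Separation)**.** *With $\mathbb P_\varsigma$-probability $1-o(1)$, we have $V\in\mathcal V_d$, $|U|\le CN\omega^2\ell^3$ and $|\nabla U|\le C\sqrt N\omega\ell$, and every $\rho\in\mathcal S_V(\omega)$ satisfies*
$$\varsigma\Big(\int U\,d\rho+N\Big)\ge\tfrac12B(T)N .$$
*If $d\ge\omega^4\log^3\omega$, then on the same event $\rho\{\varsigma(U+N)>0\}\ge1-o(1)$, uniformly in $\rho$.*

A simulator would therefore reveal $\varsigma$, which Proposition 2 forbids. The complete proofs are in Appendices A and B.

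## 6 Conclusion

On the same well-conditioned targets, the WGF can be simulated with $O(d)$ queries, while the AIGF with bounded $C^1$ friction needs superpolynomially many in the worst case. A polynomial guarantee for a momentum-JKO sampler must therefore use more structure than smoothness and convexity, keep the number of steps small, or control the final error without following the accelerated path. We do not know the optimal exponent at constant accuracy, or whether the lower bound persists for potentials with short explicit descriptions.

## A Derivation of the Hard Targets

### A.1 Random Waves

Say that a function $g(t,y,\kappa)$, smooth in $(t,y)$, has *order $l$* if
$$|\partial_t^i\partial_y^jg|\le C_{ij}\,\omega^{l+i+j}e^{C_{ij}|y|}$$
for all $i,j\ge0$, $t\in[0,T]$, $y\in\mathbb R$ and $\kappa\in[\omega,2\omega]$. The associated *field of order $l$* is $\mathcal G(t,x)=\mathbb W(g(t,\theta\cdot x,\kappa))$. It is mean-square smooth, so it has a smooth version whose derivatives commute with $\mathbb W$.

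**Lemma 1** (Uniform bounds)**.** *With probability $1-o(1)$, a field of order $l$ satisfies*
$$\|\nabla^i\mathcal G(t,x)\|\le C\omega^{l+i}n^{(1-i)/2}\ell\qquad(0\le i\le3,\ \ t\le T,\ \ |x|\le4\sqrt D).$$
*The same bounds hold for $\chi\mathcal G$ on all of $\mathbb R^D$.*

*Proof.* The bound $\mathbb Ee^{\theta\cdot z}\le e^{|z|^2/2D}$ and Cauchy–Schwarz give $\mathbb E[(\theta\cdot e)^{2i}e^{C|\theta\cdot x|}]\le Cn^{-i}$ for $|e|\le1$ and $|x|\le4\sqrt D$. Hence the Gaussian process $\nabla^i\mathcal G(t,x)[e,\dots,e]$ has standard deviation at most $\sigma_i=C\omega^{l+i}n^{-i/2}$. By the same estimate, it is $C\omega\sigma_i$-Lipschitz in $(t,x,e)$ in mean square.

Its covering number at scale $\epsilon\sigma_i$ is therefore at most $(C\omega^2/\epsilon)^{2D+1}$. Dudley's bound and the Borell–TIS inequality (Adler & Taylor, 2007, Theorems 1.3.3 and 2.1.1) bound its supremum by $C\sigma_i\sqrt n\,\ell$ with probability $1-o(1)$. The norm of a symmetric tensor is attained on the diagonal, which proves the first claim. The second follows from $\|\nabla^j\chi\|\le Cn^{-j/2}$ and the product rule. ∎

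We apply this lemma to a fixed finite number of fields.

The coordinate $\theta_1$ has density $f_n(y)=c_n(1-y^2)^n$ on $[-1,1]$, with $c_n\le\sqrt n$. Put $\Omega(z)=\int e^{izy}f_n(y)\,dy$. The covariance of $F$ is
$$\mathbb E F(x)F(x')=\Gamma_\varsigma(x-x'),\qquad \Gamma_\varsigma(z)=2^{1-n}\sum_{(-1)^j=\varsigma}\binom nj\Omega\big((\omega+j\pi/T)|z|\big).$$

**Lemma 2** (Covariances)**.** *We have $|\Gamma_\varsigma(z)|\le2\sqrt n/(\omega|z|)$. Every partial derivative of $\Gamma_{+1}-\Gamma_{-1}$ of order at most $4$ is bounded on $\mathbb R^D$ by $(2\omega)^4\Lambda^{-n}$.*

*Proof.* One integration by parts gives $|z\Omega(z)|\le\|f_n'\|_{L^1}=2c_n$, which proves the first claim.

The function $y^nf_n$ vanishes to order $n$ at $\pm1$. Integrating by parts $n$ times, and using Cauchy's estimate on circles of radius one, gives
$$|z^n\Omega^{(n)}(z)|\le\int_{-1}^1|\partial_y^n(y^nf_n)|\,dy\le2\sqrt n\;n!\,10^n .$$
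Up to sign, $\Gamma_{+1}(z)-\Gamma_{-1}(z)$ is $2^{1-n}$ times an $n$-th finite difference of $\kappa\mapsto\Omega(\kappa|z|)$, with step $\pi/T$ and nodes $\kappa\ge\omega$. Therefore
$$|\Gamma_{+1}-\Gamma_{-1}|\le2\Big(\frac\pi{2T\omega}\Big)^n\sup_z|z^n\Omega^{(n)}(z)|\le4\sqrt n\;n!\Big(\frac{5\pi}{T\omega}\Big)^n\le\Lambda^{-n}.$$
The difference has Fourier support in the ball of radius $2\omega$. By Bernstein's inequality, each partial derivative costs at most a factor $2\omega$. ∎

### A.2 Masking the Germs

A single germ determines the analytic function $F$, so we replace $F$ by a function assembled from noisy Taylor polynomials. Set $\epsilon_0=\omega^{-16}$ and $\sigma=\omega^{-46}$.

Consider the $D+1$ cubical grids with vertex sets $\epsilon_0(\mathbb Z^D+\frac j{D+1}\mathbf 1)$, $0\le j\le D$; such shifted grids appear in Chan (1998). Each coordinate of a point is closer than $\epsilon_0/(2D+2)$ to the walls of at most one grid. So in at least one grid, the point is at least that far from all walls of its cube.

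For each open cube $Q$, take a product bump $\eta_Q$ that is compactly supported in $Q$ and equals $1$ at distance at least $\epsilon_0/(2D+2)$ from the walls. Then $1\le\sum_Q\eta_Q\le D+1$. The partition of unity $\vartheta_Q=\eta_Q/\sum_{Q'}\eta_{Q'}$ satisfies $\|\nabla^j\vartheta_Q\|\le C(D^3/\epsilon_0)^j$ for $j\le2$. Near any point, only the at most $D+1$ cubes containing it contribute.

For each cube meeting $\operatorname{supp}\chi$, with centre $z_Q$, and each multi-index $|\mathbf j|\le2$, put
$$Y_{Q,\mathbf j}=\partial^{\mathbf j}F(z_Q)+\sigma\xi_{Q,\mathbf j},$$
where the $\xi_{Q,\mathbf j}$ are independent standard Gaussians. Define
$$\tilde F=\sum_Q\vartheta_Q\Pi_Q,\qquad \Pi_Q(x)=\sum_{|\mathbf j|\le2}Y_{Q,\mathbf j}\frac{(x-z_Q)^{\mathbf j}}{\mathbf j!}.$$

There are at most $\exp(Cn\log\omega)$ noise variables, so all are bounded by $\omega$ with probability $1-o(1)$. Lemma 1 gives $\|\nabla^3F\|\le C\omega^3$. Hence, on $Q$ and for $j\le2$,
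$$\|\nabla^j(\Pi_Q-F)\|\le C\omega^3(\epsilon_0\sqrt D)^{3-j}+CD^2\sigma\omega .$$
The product rule and $D\le C\omega$ now give
$$\|\nabla^j(u-a\chi F)\|\le Ca\big(\omega^{12}\epsilon_0+\omega^{10}\sigma/\epsilon_0^2\big)\le Ca\,\omega^{-4},\qquad j\le2. \tag{2}$$

### A.3 An Approximate Solution

On $\mathbb R^D$, define
$$\psi(t,y,\kappa)=\frac{e^{i\kappa y}}\kappa\sin\big((\kappa+iy/2)t\big),\qquad \Psi=\mathbb W\big(\psi(t,\theta\cdot x,\kappa)\big),\qquad F^*=\mathbb W\big(e^{i\kappa\theta\cdot x}\cosh(T\theta\cdot x/2)\big),$$
and
$$\Phi=-a\chi B\Psi,\qquad b=\nabla\Phi,\qquad w=-\partial_t\Phi-\alpha\Phi,\qquad h=w-u .$$
Then $b_0=0$, and the linearized momentum equation holds exactly:
$$\partial_tb+\alpha b+\nabla w=0. \tag{3}$$
Let $r=\partial_tw+\nabla\cdot b-x\cdot b$ be the residual of the linearized continuity equation.

**Lemma 3** (Approximate solution)**.** *With probability $1-o(1)$, the following bounds hold in supremum norm over $[0,T]\times\mathbb R^D$, for $j=0,1,2$:*
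$$\|\nabla^ju\|+\|\nabla^jw\|\le Ca\,\omega^jn^{(1-j)/2}\ell,\qquad \|\partial_t^jb\|\le Ca\,\omega^j\ell,\qquad \|\nabla b\|\le\frac C{\omega\ell}, \tag{4}$$
$$\|r\|+\|b\|\,\|\nabla h\|+\|h_0\|+\big\|h_T-a\chi(\varsigma B(T)F^*-F)\big\|\le\frac{Ca}\ell. \tag{5}$$
*In particular, $\|\nabla^2u\|+\|\nabla^2w\|\le C/\ell$.*

*Proof.* The field $F$ has order $0$, and $\partial_t^j\Psi$ has order $j-1$. Thus (4) follows from Lemma 1, (2) and the value of $a$. It implies $\|b\|\|\nabla h\|\le Ca^2\omega\ell^2=Ca\sqrt n/\omega\le Ca/\ell$.

Fields of order $-1$ are bounded by $C\sqrt n\,\ell/\omega\le C/\ell$. Since
$$\partial_t\psi=e^{i\kappa y}\Big(1+\frac{iy}{2\kappa}\Big)\cos\big((\kappa+iy/2)t\big),$$
we have $\partial_t\Psi(0)=F$ and $\partial_t\Psi(T)=\varsigma F^*$, up to fields of order $-1$. Together with $w=a\chi[B\partial_t\Psi+(B'+\alpha B)\Psi]$ and (2), this gives the bounds on $h_0$ and $h_T$.

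For the residual, let $\mathcal Pf=\partial_t^2f+\partial_t(\alpha f)-\mathcal Lf$. Then
$$r=-\mathcal P\Phi=a\chi\,\mathcal P(B\Psi)-aB\,(2\nabla\chi\cdot\nabla\Psi+\Psi\mathcal L\chi).$$
The second term is at most $Ca\ell/\sqrt n\le Ca/\ell$, because $|\nabla\chi|\le C/\sqrt n$ and $|\mathcal L\chi|\le C$.

On functions of $y=\theta\cdot x$, the operator $\mathcal L$ acts as $\partial_y^2-y\partial_y$. With $A_\pm=B(t)e^{\pm yt/2}$, we have
$$B\psi=\frac{A_-e^{i\kappa(y+t)}-A_+e^{i\kappa(y-t)}}{2i\kappa}$$
and
$$\mathcal P\big(A_\pm e^{i\kappa(y\mp t)}\big)=e^{i\kappa(y\mp t)}\Big[\mathcal PA_\pm+i\kappa\big(\mp2\partial_tA_\pm\mp\alpha A_\pm-2\partial_yA_\pm+yA_\pm\big)\Big].$$
The coefficient of $i\kappa$ vanishes, since $\partial_tA_\pm=\frac12(-t-\alpha\pm y)A_\pm$ and $\partial_yA_\pm=\pm\frac t2A_\pm$. Moreover, $\mathcal PA_\pm/A_\pm$ is a quadratic polynomial in $y$ with bounded real coefficients depending on $t$. So $\mathcal P(B\Psi)$ is a combination, with bounded coefficients, of six fields of order $-1$. This completes the proof of (5). ∎

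**Lemma 4** (Signal)**.** *With probability $1-o(1)$, we have $\int u^2\,d\gamma\le Ca^2$ and*
$$\varsigma\left(\frac{\int ue^{h_T}d\gamma}{\int e^{h_T}d\gamma}+a^2\right)\ge(B(T)-o(1))\,a^2 .$$

*Proof.* Let $I_0=\int\chi^2F^2\,d\gamma$ and $I_1=\int\chi^2FF^*\,d\gamma$. Since $\gamma\{\chi\ne1\}\le e^{-D/2}$, we have $\mathbb EI_0=1-o(1)$ and
$$\mathbb EI_1=\int\chi^2\,\mathbb E_\theta\cosh(T\theta\cdot x/2)\,d\gamma\in[1-o(1),\,C].$$

Both integrals are quadratic forms in $\mathbb W$. The variance of such a form is at most twice its squared Hilbert–Schmidt norm. Here that squared norm is the double integral, against $\chi^2\gamma\otimes\chi^2\gamma$, of the product of the covariance kernels of the two factors. These kernels are bounded on $\operatorname{supp}\chi$, and one of them is $\Gamma_\varsigma$. Lemma 2 therefore gives
$$\operatorname{Var}I_0+\operatorname{Var}I_1\le C\iint\frac{\sqrt n}{\omega|x-x'|}\,d\gamma(x)\,d\gamma(x')\le\frac C\omega .$$
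Also, $\int\chi F\,d\gamma$ has standard deviation at most $e^{-\omega^2/2}+e^{-D/2}$. Thus, with probability $1-o(1)$,
$$I_0=1+o(1),\qquad 1-o(1)\le I_1\le C,\qquad \int\chi F\,d\gamma=o(a).$$

By (2), $\int u\,d\gamma=o(a^2)$ and $\int u^2\,d\gamma=(1+o(1))a^2$. By (4), $\|h_T\|^2\le Ca^2n\ell^2=o(a)$. Expanding the exponential and using (5), we obtain
$$\int ue^{h_T}d\gamma=a^2\big(\varsigma B(T)I_1-I_0+o(1)\big),\qquad \int e^{h_T}d\gamma=1+o(1).$$
The claim follows. ∎

## B Proofs

### B.1 Indistinguishability

*Proof of Proposition 2.* The finite vector $Y=(Y_{Q,\mathbf j})$ is centred Gaussian, with covariance $\Sigma_\varsigma\succeq\sigma^2I$. By Lemma 2, the entries of the two covariance matrices differ by at most $\Delta=(2\omega)^4\Lambda^{-n}$.

One germ of $V$ is determined by at most $m(D+1)D^2\le2dD^2$ entries of $Y$, whose indices depend only on the query point. It therefore suffices to consider an algorithm that adaptively reads at most $S=2D^2\Lambda^{2n/5}$ distinct entries. We condition on its random seed.

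For an index set $\mathcal I$ of size at most $S$, the principal submatrices satisfy $\Sigma^{\mathcal I}_{\pm1}\preceq(1+\epsilon)\Sigma^{\mathcal I}_{\mp1}$, where $\epsilon=S\Delta/\sigma^2$. The likelihood ratio of a transcript is the ratio of the Gaussian densities of the entries $Y_{\mathcal I}$ that were read. Its logarithm is thus at most
$$\frac{S\epsilon}2+\frac\epsilon2\,Y_{\mathcal I}^\top(\Sigma_{+1}^{\mathcal I})^{-1}Y_{\mathcal I}.$$

Under $\mathbb P_{+1}$, the quadratic form is the sum of the squared normalized innovations of the successive entries. Each innovation is standard Gaussian given the past, even though its index is chosen adaptively. The KL divergence between the two transcript laws is therefore at most
$$S\epsilon=\frac{S^2\Delta}{\sigma^2}\le C\omega^{100}\Lambda^{-n/5}=o(1).$$
Pinsker's inequality concludes the proof. ∎

### B.2 A Single-Step Inequality

For a chain, let $X_0\sim\gamma$, $X_{k+1}=M_k(X_k)$, $P_0=0$ and $P_{k+1}=(X_{k+1}-X_k)/\tau$. Thus $P_k=v_k(X_k)$. Inner products and norms of random vectors are taken in $L^2$.

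**Lemma 5.** *Let $V\in\mathcal V_d$, $\tau\le\frac12$ and $\beta_k\ge\frac12$. Let $\zeta$ be a bounded smooth gradient field with $\|\nabla\zeta\|\le1$. Put*
$$Z=X_k+\tau\zeta(X_k),\qquad \hat\rho=\operatorname{Law}(Z),\qquad G=P_{k+1}-\zeta(X_k).$$
*An IA-JKO chain with tolerance $\delta$ satisfies*
$$\big\langle\beta_k^{-1}P_{k+1}-P_k,\,G\big\rangle\le E(\hat\rho)-E(\rho_{k+1})+\tau\|G\|^2+\tau\delta. \tag{6}$$
*An A-JKO chain with $L$-Lipschitz velocities and $\tau L\le\frac12$ satisfies (6) with $\delta=\frac12d\tau(L+2)^2$.*

*Proof.* **IA-JKO.** For $\epsilon\in(0,1]$, the map $(1-\epsilon)M_k+\epsilon(\iota+\tau\zeta)$ is the gradient of a convex function, so it is the Brenier map onto its image measure. Since $V$ is convex, $E$ is convex along generalized geodesics (Ambrosio et al., 2008, Propositions 9.3.2 and 9.3.9). The image measure thus has energy at most $(1-\epsilon)E(\rho_{k+1})+\epsilon E(\hat\rho)$. Its transport term in $J_k$ equals $\|P_{k+1}-\epsilon G-\beta_kP_k\|^2/(2\beta_k)$. Comparing it with $\rho_{k+1}$ and dividing by $\epsilon$ gives
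$$\big\langle\beta_k^{-1}P_{k+1}-P_k,\,G\big\rangle\le E(\hat\rho)-E(\rho_{k+1})+\frac\epsilon{2\beta_k}\|G\|^2+\frac{\delta\tau^2}\epsilon. \tag{7}$$
Take $\epsilon=\tau$.

**A-JKO.** We use the optimality condition of the JKO step (Ambrosio et al., 2008, Lemma 10.1.2 and Theorem 10.4.9). It states that $\rho_{k+1}$ has finite Fisher information and that
$$\beta_k^{-1}P_{k+1}-P_k=-\tau\,\nabla(V+\log\rho_{k+1})(X_{k+1}).$$
We have $Z=\Theta(X_{k+1})$ for the bi-Lipschitz map $\Theta=(\iota+\tau\zeta)\circ(\iota-\tau v_{k+1})$, and $\|\nabla\Theta-I\|\le\tau(L+2)$. After integration by parts, the left side of (6) equals
$$\int\big[\nabla V\cdot(\Theta-\iota)-\operatorname{tr}(\nabla\Theta-I)\big]\,d\rho_{k+1}.$$
On the other hand,
$$E(\hat\rho)-E(\rho_{k+1})=\int\big[V\circ\Theta-V-\log|\det\nabla\Theta|\big]\,d\rho_{k+1}.$$
Convexity of $V$ and the inequality $\log|\det A|\le\operatorname{tr}(A-I)+\frac12\|A-I\|_F^2$ give (6). ∎

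### B.3 Stability

Work on the event where Lemmas 3 and 4 hold. By (4),
$$\|\nabla^2U\|\le C/\ell,\qquad |\nabla U|\le C\sqrt N\omega\ell\le C\sqrt d/(\omega\ell),$$
so $V\in\mathcal V_d$. Define on $\mathbb R^d$
$$\mathbf w_t(x)=\sum_iw_t(x_i),\qquad \mathbf b_t(x)=(b_t(x_1),\dots,b_t(x_m),0),\qquad \bar\rho_t\propto e^{\mathbf w_t-V}\propto e^{\sum_ih_t(x_i)}\gamma .$$
The measure $\bar\rho_t$ is a product over the blocks and the remaining coordinates.

Suppose that $f$ is a constant plus $\sum_if_i(x_i)$, with $|f_i|\le\eta$. Hoeffding's lemma and the Donsker–Varadhan inequality give, for every $\lambda>0$,
$$\log\int e^{\pm\lambda(f-\int fd\bar\rho_t)}d\bar\rho_t\le\frac{m\lambda^2\eta^2}2,\qquad \Big|\int f\,d(\rho-\bar\rho_t)\Big|\le\frac{\mathrm{KL}(\rho\|\bar\rho_t)}\lambda+\frac{m\lambda\eta^2}2. \tag{8}$$
In particular, (5) gives $\mathrm{KL}(\gamma\|\bar\rho_0)\le m\|h_0\|^2/2\le CN/\ell^2$.

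**Proposition 4** (Stability)**.** *Every $\rho\in\mathcal S_V(\omega)$ satisfies $\mathrm{KL}(\rho\|\bar\rho_T)\le CN/\ell^2$.*

*Proof.* KL is narrowly lower semicontinuous, so it suffices to treat the three cases of Definition 1.

**Admissible Solutions.** Let $g=v-\mathbf b$ and $\bar w=\log\bar\rho+V$. Define
$$\mathcal E(t)=\mathrm{KL}(\rho_t\|\bar\rho_t)+\tfrac12\|g_t\|^2_{\rho_t}=E(\rho_t)+\tfrac12\|v_t\|_{\rho_t}^2-\int v\cdot\mathbf b\,d\rho_t+\int\big(\tfrac12|\mathbf b|^2-\bar w\big)\,d\rho_t .$$
The energy inequality bounds the kinetic energy and the second moment uniformly in time. By a cutoff, bounded test functions with bounded first derivatives are therefore allowed in (1).

Test the momentum equation with $\mathbf b$ and the continuity equation with $\frac12|\mathbf b|^2-\bar w$. Combining these with the energy inequality and (3) gives
$$\mathcal E(t)\le\mathcal E(0)-\int_0^t\!\!\int\big[\alpha|g|^2+g\cdot(v\cdot\nabla)\mathbf b+\mathcal R\big]\,d\rho\,dt',\qquad \mathcal R=\frac{\partial_t\bar\rho+\nabla\cdot(\bar\rho\,\mathbf b)}{\bar\rho}.$$

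The function $\mathcal R$ has mean zero under $\bar\rho_t$. Up to a function of time, it equals $\sum_i(r+b\cdot\nabla h)(x_i)$. By (5), and (8) with $\lambda=1$, we get $|\int\mathcal R\,d\rho_t|\le\mathcal E+CN/\ell^2$. By (4), the convective term is at most
$$\frac C{\omega\ell}\,\|g\|_{\rho_t}\big(\|g\|_{\rho_t}+\sqrt N\ell\big)\le C(\mathcal E+N/\ell^2).$$
Grönwall's inequality gives $\mathcal E(T)\le CN/\ell^2$.

**Discrete Chains.** In both discrete cases, Lemma 5 applies with $\tau\le(\omega\ell)^{-2}$ and $\delta\le CN/\ell^2$. Define
$$b^{k+1}=\frac1\tau\int_{t_k}^{t_{k+1}}b_t\,dt\quad(k\ge0),\qquad b^0=b^1-\tau\,\partial_tb_{t_1},$$
and let $\mathbf b^k$ be the corresponding fields on $\mathbb R^d$. With $X_{-1}=X_0$, put
$$G_k=P_k-\mathbf b^k(X_{k-1}),\qquad Z_k=X_k+\tau\mathbf b^{k+1}(X_k),\qquad \hat\rho_k=\operatorname{Law}(Z_k),$$
$$H_k=\mathrm{KL}(\rho_k\|\bar\rho_{t_k}),\qquad \mathcal E_k=H_k+\tfrac12\|G_k\|^2 .$$
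Since $b_0=0$, (4) gives $|b^0|\le C\tau a\omega\ell\le Ca/\ell$. Hence $\mathcal E_0\le CN/\ell^2$.

*Step 1: the continuity residual.* By change of variables, $\mathrm{KL}(\hat\rho_k\|\bar\rho_{t_{k+1}})=H_k+\int R_k\,d\rho_k$, where
$$R_k(x)=\log\bar\rho_{t_k}(x)-\log\bar\rho_{t_{k+1}}\big(x+\tau\mathbf b^{k+1}(x)\big)-\log\det\big(I+\tau\nabla\mathbf b^{k+1}(x)\big).$$
Up to a constant, $-R_k$ is the sum over the blocks of
$$\int_{t_k}^{t_{k+1}}r\,dt+\big[h_{t_{k+1}}(x+\tau b^{k+1})-h_{t_{k+1}}(x)\big]-\tfrac{\tau^2}2|b^{k+1}|^2+\big[\log\det(I+\tau\nabla b^{k+1})-\tau\nabla\cdot b^{k+1}\big].$$
By (5), the first two terms are at most $C\tau a/\ell$ in absolute value. By (4), the last two are at most $\tau^2\|b\|^2+D\tau^2\|\nabla b\|^2\le C\tau a^2$. So (8) applies to $R_k$ with $\eta=C\tau a/\ell$.

Another change of variables shows that $\int e^{-R_k}d\bar\rho_{t_k}=1$. The first part of (8) then gives $\int R_k\,d\bar\rho_{t_k}\le m\eta^2/2$. The second part, with $\lambda=1/\tau$, yields
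$$\int R_k\,d\rho_k\le\tau H_k+C\tau N/\ell^2. \tag{9}$$

*Step 2: the relative energy.* We have $X_{k+1}-Z_k=\tau G_{k+1}$ and $\|\nabla^2\mathbf w\|\le1$. Therefore
$$\begin{aligned}E(\hat\rho_k)-E(\rho_{k+1})&=\mathrm{KL}(\hat\rho_k\|\bar\rho_{t_{k+1}})-H_{k+1}+\mathbb E\big[\mathbf w_{t_{k+1}}(Z_k)-\mathbf w_{t_{k+1}}(X_{k+1})\big]\\&\le H_k-H_{k+1}+\int R_k\,d\rho_k-\tau\big\langle\nabla\mathbf w_{t_{k+1}}(Z_k),G_{k+1}\big\rangle+\tfrac{\tau^2}2\|G_{k+1}\|^2 .\end{aligned}$$
Insert this in (6) with $\zeta=\mathbf b^{k+1}$, and use
$$\langle\beta_k^{-1}G_{k+1}-G_k,\,G_{k+1}\rangle\ge\tfrac12\|G_{k+1}\|^2-\tfrac12\|G_k\|^2.$$
We obtain
$$\mathcal E_{k+1}-\mathcal E_k\le\int R_k\,d\rho_k-\langle\Xi_k,G_{k+1}\rangle+2\tau\|G_{k+1}\|^2+\tau\delta, \tag{10}$$
where
$$\begin{aligned}\Xi_k={}&\tau\Big[\frac{\mathbf b^{k+1}-\mathbf b^k}\tau+\alpha_k\mathbf b^{k+1}+\nabla\mathbf w_{t_{k+1}}\Big](X_k)+\big[\mathbf b^k(X_k)-\mathbf b^k(X_{k-1})\big]\\&+\tau\big[\nabla\mathbf w_{t_{k+1}}(Z_k)-\nabla\mathbf w_{t_{k+1}}(X_k)\big].\end{aligned}$$

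*Step 3: the momentum residual.* By (3), (4) and Taylor's formula in time, each block of the first bracket is at most $C\tau a\omega^2\ell\le Ca/\ell$. For $k=0$, this uses the definition of $b^0$.

The second bracket has $L^2$ norm at most
$$\tau\|\nabla b\|\,\|P_k\|\le\frac{C\tau}{\omega\ell}\big(\|G_k\|+\sqrt N\ell\big).$$
The third bracket has norm at most $\tau\|\nabla^2w\|\sqrt m\,\|b\|\le C\tau\sqrt N$. Altogether,
$$\|\Xi_k\|\le C\tau\big(\|G_k\|+\sqrt N/\ell\big). \tag{11}$$

Combining (9)–(11) gives
$$\mathcal E_{k+1}-\mathcal E_k\le C\tau\big(\mathcal E_k+\mathcal E_{k+1}+N/\ell^2\big).$$
For large $n$ we have $C\tau\le\frac12$. The discrete Grönwall inequality then gives $\mathcal E_K\le CN/\ell^2$. ∎

### B.4 Separation and the Lower Bound

*Proof of Proposition 3.* The gradient bound and $V\in\mathcal V_d$ were shown in Appendix B.3. By (4), $|U|\le Cma\sqrt n\,\ell=CN\omega^2\ell^3$.

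Put $\bar U=\int U\,d\bar\rho_T$. Lemma 4 gives $\varsigma(\bar U+N)\ge(B(T)-o(1))N$. Under $\bar\rho_T$, the variables $u(x_i)$ are independent, bounded by $1$, and have variance at most $Ca^2$. Hence
$$\log\int e^{\lambda(U-\bar U)}d\bar\rho_T\le C\lambda^2N\qquad(|\lambda|\le1).$$
Apply the Donsker–Varadhan inequality with $\lambda=\pm1/\ell$ and use Proposition 4. This gives $|\int U\,d\rho-\bar U|\le CN/\ell$, which proves the bound on the mean.

If $d\ge\omega^4\log^3\omega$, then $N\ge c\ell^2\to\infty$. Let $A=\{|U-\bar U|\ge B(T)N/2\}$. Chernoff's bound gives $\bar\rho_T(A)\le2e^{-cN}$. The entropy inequality then yields
$$\rho(A)\le\frac{\log2+\mathrm{KL}(\rho\|\bar\rho_T)}{\log(1/\bar\rho_T(A))}=o(1).$$
Outside $A$, we have $\varsigma(U+N)>0$. ∎

*Proof of Theorem 1.* Extend the algorithm to all potentials in the construction by stopping it after $q$ queries, or whenever it is undefined. One additional query evaluates $U$ at its output $\hat X$.

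Suppose that part 2 fails. Then every $V\in\mathcal V_d$ has some $\rho\in\mathcal S_V(\omega)$ with $\mathrm{TV}(\nu_V,\rho)<1/3$. By Proposition 3, the sign of $U(\hat X)+N$ equals $\varsigma$ with probability at least $2/3-o(1)$, under both $\mathbb P_{+1}$ and $\mathbb P_{-1}$. This contradicts Proposition 2.

Suppose that part 1 fails for a sufficiently small $c$. We have $\sqrt N/(\omega\ell)\asymp\sqrt d/(\omega^3\ell^3)$. On the event of Proposition 3, $U$ is $C\sqrt N\omega\ell$-Lipschitz, so
$$\varsigma\Big(\int U\,d\nu_V+N\Big)\ge\tfrac14B(T)N .$$
Run the algorithm $\lceil\omega^5\rceil$ times independently and average the values $U(\hat X)$. Given $V$, the average has variance at most $CN^2\ell^6/\omega=o(N^2)$. Comparing it with $-N$ therefore recovers $\varsigma$ with probability $1-o(1)$. The number of queries is at most $4\omega^5q\le d^{-1}\Lambda^{2n/5}$, which again contradicts Proposition 2. ∎

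*Proof of Corollary 1.* Take $n=\lfloor T\omega/64\rfloor$, so that Theorem 1 allows $q=4^{n/3}/d$. Choose $\omega\in\frac{2\pi}T\mathbb N$ as large as possible subject to the following condition in each case:

- $\omega^4\log^3\omega\le d$, for total variation;
- $c\sqrt d>\omega^3\log^{3/2}\omega$, for $W_2$;
- $\omega^2\log\omega\le K/T$, for the last claim.

In the first two cases, $\omega^2\log\omega\le\sqrt d\le1/\tau$. In the third, $\omega^4\log^3\omega\le K^3=d$. The relevant terminal laws thus belong to $\mathcal S_V(\omega)$. In each case $\log d=o(\omega)$, so the factor $1/d$ is absorbed into the exponent. ∎

### B.5 Upper Bounds

Take $\delta=0$ and $\zeta=0$ in (7), and let $\epsilon\to0$. This step does not require $\tau$ to be small. For exact IA-JKO, it recovers the energy inequality of Anonymous (2026):
$$E(\rho_{k+1})+\tfrac12\|v_{k+1}\|^2_{\rho_{k+1}}\le E(\rho_k)+\tfrac12\|v_k\|^2_{\rho_k}. \tag{12}$$
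Normalize $U(0)=0$, and write $m_2(\rho)=\int|x|^2d\rho$. We have $V\ge\frac38|x|^2-2d$ and $\int\rho\log\rho+\frac14m_2(\rho)\ge-\frac d2\log(4\pi)$. Hence
$$E(\rho)\ge\tfrac18m_2(\rho)-Cd,\qquad E(\gamma)\le Cd .$$
Exact chains therefore satisfy $m_2(\rho_k)+\|v_k\|^2_{\rho_k}\le Cd$. In particular, their terminal laws are tight.

*Proof of Theorem 2.* For the lower bound, take $n=\lfloor(d-3)/2\rfloor$ and $\omega\in\frac{2\pi}T\mathbb N$ with $\omega=d^{3/2}+O(1)$. The step size and tolerance satisfy Definition 1. Theorem 1 gives an error of at least $cd^{-4}\log^{-3/2}d>d^{-p}$ for up to $d^{-1}(c\sqrt d)^{n/3}\ge d^{d/13}$ queries.

For the upper bound, record $U-U(0)$, rounded to precision $\eta$, on an $\eta$-net of the ball of radius $R$. There are finitely many possible records. For each, fix in advance a potential $\tilde V\in\mathcal V_d$ with $\tilde V(0)=0$ that produces it. Output a sample from the terminal law of the exact IA-JKO chain for $\tilde V$. This needs no further queries.

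With $V(0)=0$, we have $|V-\tilde V|\le3\sqrt d\,\eta$ on the ball and $|V-\tilde V|\le2\sqrt d\,|x|$ everywhere. Thus
$$\int|V-\tilde V|\,d\rho\le3\sqrt d\,\big(\eta+m_2(\rho)/R\big).$$
Let $J_k$ be the objective for the true potential $V$, evaluated along the computed chain. Its minimizer $\rho^*$ satisfies $E(\rho^*)\le J_k(\rho_k)\le Cd$, so $m_2(\rho^*)\le Cd$. The objectives for $V$ and $\tilde V$ differ only by $\int(V-\tilde V)\,d\rho$. Hence
$$J_k(\rho_{k+1})\le\inf J_k+C\sqrt d\,(\eta+d/R).$$
Choose $\eta=1/R=d^{-3p-2}$. For large $d$, the computed chain is then an IA-JKO chain for $V$ with tolerance $d^{-p}$. The net has at most $(3R/\eta)^d\le d^{C_pd}$ points. ∎

*Proof of Proposition 1.* Let $\hat X_t$ be the Euler–Maruyama interpolation of $dX=-\nabla V(X)\,dt+\sqrt2\,dW$, with step $\eta\le1$ and $\hat X_0\sim\gamma$. Since $|\nabla V(x)|\le|x|+\sqrt d$, we have $\mathbb E|\hat X_t|^2\le Cd$ on $[0,T]$. Increments within one step therefore have second moment at most $C\eta d$.

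As $\nabla V$ is $\frac32$-Lipschitz, the mean squared drift error is at most $C\eta d$. Girsanov's theorem bounds the KL divergence at time $T$ by $C\eta d$, and synchronous coupling gives the same bound for $W_2^2$. Take $\eta\asymp\varepsilon^2/d$.

Finally, Ambrosio et al. (2008, Theorem 4.0.4) bound the $W_2$ distance between the WGF at time $T$ and the $K$-th JKO iterate by $T|\partial E|(\gamma)/(\sqrt2K)$. Here $|\partial E|(\gamma)=\|\nabla U\|_{L^2(\gamma)}\le\sqrt d$. ∎
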